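\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,booktabs,hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Dem}{\mathcal{D}}
\newcommand{\Pay}{\mathrm{Pay}}
\newcommand{\Spend}{\mathrm{Spend}}
\newcommand{\Credit}{\mathrm{Credit}}
\newcommand{\Loss}{\mathrm{Loss}}

\title{When Useful Work Can Replace the Block Reward}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a proof-of-useful-work (PoUW) blockchain, the computation that secures the ledger is also sold, for instance as machine-learning inference. Pass showed that under a constant block reward this buys no economic security: a majority attack costs half the reward per period, as in Bitcoin. We show that the conclusion depends on the reward rule, and we determine what the best protocol achieves.

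We work in Pass's economy, with a synchronous network, an ideal PoUW, unbounded blocks, a stable token price, and competitive miners who act as if no attack were under way. Let $C(x)$ be the social cost of hashrate $x$. We give a longest-chain protocol in which a block's reward grows with its lateness. For any target hashrate $S$, in the limit of slow blocks and long confirmation, it pays at most the competitive reward $SC'(S)$ per period when unattacked, cannot be stalled or censored at any budget, and makes a double spend cost at least $C(2S)-C(S)$ per period. The attacker may bribe miners and price-discriminate among consumers. Conversely, no permissionless protocol that must convince late-joining clients has a ratio of attack cost to reward above
\[
\Lambda=\sup_{S>0}\frac{C(2S)-C(S)}{S\,C'(S)},
\]
so ours is asymptotically optimal. For useless work $\Lambda=1$, while $\Lambda=\Theta(1/(\alpha-1))$ as the PoUW overhead $\alpha$ tends to $1$. Without overhead, rewards and waste vanish while the attack cost stays a constant fraction of the whole inference market. This requires knowing the size of that market within a factor below two, and the factor two is sharp.
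\end{abstract}

\tableofcontents

\section{Introduction}

A proof-of-work blockchain \cite{Nakamoto} is hard to rewrite because rewriting it takes computation. Budish \cite{Budish} observed that free entry ties the cost of this computation to the block reward. A chain that wants to deter an expensive attack must then pay a comparable amount in every period, and in Bitcoin that payment is burnt.

Proof of useful work (PoUW) seems to offer a way out. Komargodski and Weinstein \cite{KW} turn matrix multiplication into a mining puzzle with overhead $1+o(1)$, so the inference industry could supply a very large hashrate almost for free. But hashrate that is cheap for the protocol appears to be equally cheap for an attacker. Pass \cite{Pass} made this precise in a competitive equilibrium model. If each block pays $R$ tokens of price $P$, then a majority attack costs $PR/2$ per period, however large the inference market is. Hull and Sattath \cite{HS} conclude that the market for useful work is no substitute for the block reward.

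\paragraph{Does security have to be paid for?}
The figure $PR/2$ describes an attacker who buys half of the hashrate at the going price and so displaces honest miners. Suppose instead that the protocol raises its offer whenever its hashrate falls. Then nobody can be displaced, and the attacker has to \emph{double} the total hashrate. With useless work this changes the cost by a factor of two. With useful work it changes much more. The cheap hashrate comes from customers who want the output, and the protocol has already enrolled them. The second copy must come from inference that nobody wants at cost, or from pure mining. The higher offer that enforces this is almost never paid.

\paragraph{The results in brief.}
We turn this idea into a protocol and prove that it is optimal. The best ratio of attack cost to block reward is an explicit number $\Lambda$, determined by the demand curve and the overheads. It equals $1$ when the PoUW is no better than splitting compute between the two tasks, which is Budish's bound. It exceeds $1$ otherwise, and it diverges as the inference overhead vanishes.

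\subsection{Modeling an Attack on a PoUW Economy}

We keep the economy of \cite{Pass}. A compute operation costs $e$. It yields one unit of inference, or one unit of security, or, as \emph{duplex} work, $1/\alpha$ units of inference together with $1/\gamma$ units of security. Inference has a downward-sloping demand $\Dem(p)$, and $Q_0=\Dem(e)$ is the size of the market without a blockchain.

Let $C(x)$ be the least surplus that society must give up to produce $x$ units of security per period, and let $c=C'$. When duplex work is efficient, $c$ equals $\gamma e(1-1/\alpha)$ until all existing inference has become duplex, which happens at hashrate $X_0=\alpha Q_0/\gamma$. After that $c$ rises to $e$. An equilibrium of \cite{Pass} with hashrate $S$ has block reward $PR=Sc(S)$. The quantity that governs our results is the cost of doubling,
\[
K(S):=C(2S)-C(S).
\]

We add a round-based network and an adaptive attacker. The attacker can rent compute, bribe miners, make individual deals with consumers, mine in advance and deliver messages selectively. No share of the hashrate is assumed to be loyal. Miners enter whenever the protocol's offer covers their costs, and they value that offer as they would if there were no attacker.

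\subsection{The Main Theorems}

Our protocol has a fixed difficulty $S$ and a fixed schedule of one block per period. A block's reward is proportional to how late it is, up to a cap. The reward is void if a rival block of the same height is recorded. Nodes postpone accepting chains that omit old messages.

\begin{theorem}[Informal; see Theorem~\ref{thm:main}]
In the model above, let the blocktime be long relative to the network delay and let the confirmation depth $k$ be large. Then with overwhelming probability, and up to an arbitrarily small error per period:
\begin{enumerate}
\item every transaction is confirmed within $3k$ periods, whatever the attacker spends;
\item reverting a confirmed block, even in the view of a late-joining client, costs $K(S)$ per period for at least $k$ periods;
\item without an attacker, the reward per period is at most $Sc(S)$ and the waste is at most $C(S)$.
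\end{enumerate}
\end{theorem}

The cost in item 2 is net of the rewards that the attacker collects, provided that no fork is deeper than a quarter of the vesting delay, which is a free parameter. So the deterrent does not need the token to crash.

\begin{theorem}[Informal; see Theorem~\ref{thm:converse} and Corollary~\ref{cor:ratio}]
Let $\alpha>1$. Among all permissionless protocols that must convince late-joining clients, the supremum of the ratio between the cost of a double spend and the rewards paid during confirmation is
\[
\Lambda:=\sup_{S>0}\frac{K(S)}{S\,c(S)} .
\]
\end{theorem}

At $S=X_0$ the reward is $(\alpha-1)eQ_0$, which just covers the overhead. The attack cost is larger by $H$, the deadweight loss from doubling the inference market, and $H$ does not vanish with the overhead. Table~\ref{tab:numbers} gives an example. For a \$30B market and no overhead, its last row corresponds to an attack cost of about \$5B per year, with a negligible block reward.

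\begin{table}[h]
\centering
\begin{tabular}{ccccc}
\toprule
$\alpha$ & Reward & Attack cost in \cite{Pass} & Attack cost here & $\Lambda$\\
\midrule
1.3 & 0.30 & 0.15 & 0.472 & 1.57\\
1.1 & 0.10 & 0.05 & 0.272 & 2.72\\
1.01 & 0.01 & 0.005 & 0.182 & 18.2\\
1 & 0 & 0 & 0.172 & $\infty$\\
\bottomrule
\end{tabular}
\caption{Limiting rewards and attack costs per period, in units of $eQ_0$, for $S=X_0$, $\gamma=1.3$ and constant demand elasticity $2$.}
\label{tab:numbers}
\end{table}

\subsection{How Much Must the Protocol Know?}

The gain comes from enrolling more than half of the useful work, so the protocol needs some idea of how much there is.

\begin{theorem}[Informal; see Theorems~\ref{thm:uncertain} and~\ref{thm:two}]
Suppose that the protocol knows only that demand lies between $\Dem$ and $\sigma\Dem$. If $\sigma<2$, our protocol keeps an attack cost bounded away from zero, with rewards tending to zero, as $\alpha\to1$. This holds even if the attacker varies the demand in this range and owns the part in excess of $\Dem$. If $\sigma\ge2$, every permissionless protocol can be attacked at launch, with constant success probability, for four times the reward it pays under $\Dem$.
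\end{theorem}

\subsection{Conclusions and Discussion}

Useful work can stand in for the block reward, and $\Lambda$ measures by how much. The limits of this conclusion are the following.

\paragraph{Miners' beliefs.}
Miners take rewards at face value. Their expectations are correct when there is no attacker, and the attack that matches our bound is invisible to them. We do not treat an attacker who scares miners away with a credible threat, as in \cite{BDoS}. The liveness guarantee also uses the unlimited supply of compute at price $e$.

\paragraph{The token.}
We hold the token price fixed, so the protocol can promise up to $2eS$ dollars per block. Theorem~\ref{thm:main} bounds the extra issuance by a multiple of the attacker's own loss, but we do not model its effect on the price. A fork that outlasts the vesting rule may collect its rewards. For such a fork our bound applies to spending before rewards.

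\paragraph{Parameters.}
The results are asymptotic, and the explicit constants are too large for practice. The difficulty is fixed. Retargeting it safely from a long history remains open.

\subsection{Related Work}

\paragraph{Economic security.}
The closest work is \cite{Pass}, whose economy we use. Its attack-cost theorem holds the reward fixed and is consistent with ours. Budish \cite{Budish} bounds the attack cost by flow rewards, and Gans and Halaburda \cite{GH} show that the net cost can be negative. Leshno, Pass and Shi \cite{LPS} obtain consistency without large rewards by halting when a conflict appears, which turns a double spend into an attack on liveness. Our protocol never halts, and we price attacks on clients who did not watch the execution. Budish, Lewis-Pye and Roughgarden \cite{BLR} show that dynamically available protocols cannot punish a majority attacker while sparing honest players. Our voiding rule does not spare them either. Theorem~\ref{thm:converse} is a quantitative form of the simulation argument used there. Rising marginal costs also motivate the multi-hash protocol of \cite{Merged}.

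\paragraph{Variable rewards.}
Rewards that depend on hashrate were proposed by Kiffer and Rajaraman \cite{KR} for decentralization, and by Aronoff \cite{Aronoff} to keep hashrate in a target band. Radium \cite{Radium} varies the reward with elapsed time, and variable-rate Dutch auctions \cite{VRGDA} price tokens by their distance from a schedule. Our reward rule belongs to this family, and its potential function is that of a cost-function market maker \cite{Hanson}. To our knowledge, it was not known that such a rule separates attack cost from reward by an unbounded factor, nor what the optimal factor is.

\paragraph{Protocol ingredients.}
The network model follows \cite{GKL,PSS}. Voiding rewards on forks is due to Bahack \cite{Bahack}. Our admissibility rule combines the staggered deadlines of Dolev and Strong \cite{DS} with Buterin's proposal to penalize chains that omit old messages \cite{Buterin}. Random challenges were used to prevent precomputed work in \cite{AD}.

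\section{Model and Definitions}

\subsection{Activities and Demand}

Fix $e>0$, $\alpha\ge1$ and $\gamma>1$. Running $M$ solo-mining, $D$ duplex and $L$ solo-inference operations costs $e(M+D+L)$. It produces $M+D/\gamma$ units of security and $L+D/\alpha$ units of inference. As in \cite{Pass}, put $\Delta=1/\alpha+1/\gamma-1$.

Demand $\Dem:(0,\infty)\to[0,\infty)$ is continuous, strictly decreasing where positive, and tends to $0$. We assume $Q_0=\Dem(e)>0$. Consumer $q$ wants one unit and values it at $v(q)=\sup\{p:\Dem(p)\ge q\}$, where $\sup\emptyset=0$. Surplus is measured against the \emph{benchmark} with no blockchain, in which $Q_0$ units are sold at price $e$.

\subsection{The Cost of Security}

If a unit of security earns $w\in[0,e]$, an entrant breaks even at the inference price $p(w)$ below, and buying at that price gives consumers the gain $G(w)$:
\[
p(w)=\min\{e,\ \alpha(e-w/\gamma)\},\qquad G(w)=\int_{p(w)}^{e}\Dem(p)\,dp .
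\]
Write $p_{\min}=\alpha e(1-1/\gamma)$, $c_0=\gamma e(1-1/\alpha)$, $X_0=\alpha Q_0/\gamma$ and $X_1=\alpha\Dem(p_{\min})/\gamma$. Define
\[
c(x)=\min\Bigl\{e,\ \gamma\Bigl(e-\frac{\min\{e,v(\gamma x/\alpha)\}}{\alpha}\Bigr)\Bigr\},\qquad C(x)=\int_0^x c .
\]
The function $c$ is continuous and nondecreasing with values in $[0,e]$. Hence $C$ is convex, nondecreasing and $e$-Lipschitz. If $\Delta\le0$ then $c\equiv e$. If $\Delta>0$ then $c=c_0<e$ on $[0,X_0]$, and $c$ increases to $e$ on $[X_0,X_1]$.

\begin{lemma}[Cost of security]\label{lem:cost}
The least loss of surplus among allocations that produce $x$ units of security is $C(x)$. For all $x\ge0$ and $w\in[0,e]$,
\begin{equation}\label{eq:fenchel}
C(x)+G(w)\ge wx,
\end{equation}
with equality when $w=c(x)$.
\end{lemma}

\begin{proof}
Take an allocation with security $x$ in which $Q$ units are consumed. Its loss is at least $e(M+D+L)-eQ_0-\int_{Q_0}^Q v$. At prices $w$ and $p=p(w)$ no activity makes a profit, so $e(M+D+L)\ge wx+pQ$. Also $\int_{Q_0}^Q v-pQ+eQ_0\le G(w)$, with equality at $Q=\Dem(p)$. So the loss is at least $wx-G(w)$.

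For $w=c(x)$ this bound is attained by the following allocations, in which every active activity breaks even and $Q=\Dem(p(w))$. If $\Delta\le0$, take $M=x$ and $L=Q_0$. If $\Delta>0$, take
\[
D=\gamma\min\{x,X_1\},\qquad M=(x-X_1)_+,\qquad L=(Q_0-\gamma x/\alpha)_+ .
\]
The least loss therefore equals $\max_w\,(wx-G(w))$, with maximizer $c(x)$. This function is convex, vanishes at $0$, and has the continuous subgradient $c$. So it is $C$.
\end{proof}

\subsection{Rounds, Nodes and Work}

Time runs in rounds $t=1,2,\dots$, and a \emph{period} consists of an integer number $1/\rho$ of rounds. All economic quantities are rates per period, so one round carries a fraction $\rho$ of each. A round's consumers can be served only in that round. There is no discounting. The token price is constant, and we state rewards in dollars.

There is at least one \emph{honest node}. Honest nodes share a clock and relay what they learn. Anything that one of them knows at the start of round $t$, or creates in round $t$, is known to all of them at the start of round $t+1$. The attacker sees honest messages at once, and delivers its own to any nodes at the start of any later round. A \emph{newcomer} is a client who arrives later and is handed all published messages, without their origins or arrival times.

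Cryptography is ideal. Random strings cannot be guessed and do not collide. Each unit of work is bound to a single message, and a proof of work does not reveal who did the work or by which activity.

\begin{definition}[Permissionless protocol]\label{def:perm}
A protocol is \emph{permissionless} if it interacts with the economy only by paying for proofs of work, and gives no role in consensus to identities or secrets set up in advance. Thus anyone who does the required work can generate an independent copy of an attack-free execution.
\end{definition}

\subsection{The Market under Attack}

In round $t$, \emph{honest miners} supply security at rate $h_t$ for the tasks that honest nodes prescribe. They value a unit at $w_t$, the reward it would earn in expectation if there were no attacker. Without an attacker the market is in competitive equilibrium: $w_t=c(h_t)$, or else $h_t=0$ and $w_t\le c(0)$. In both cases
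\begin{equation}\label{eq:eq}
C(h_t)+G(w_t)=w_th_t .
\end{equation}

\begin{definition}[Attacker]\label{def:attacker}
In each round, as a function of the past, the attacker chooses a rate $a_t\ge0$ of security for its own use, a production plan, and arbitrary trades and payments with consumers and miners. It may bring about any feasible outcome that satisfies:
\begin{description}
\item[(M1)] \emph{Free entry:} $w_t\le e$.
\item[(M2)] \emph{Consumers can walk away:} consumer $q$ gets surplus at least $(v(q)-p(w_t))_+$.
\item[(M3)] \emph{Miners can walk away:} honest miners do not lose money when they value their security at $w_t$.
\end{description}
Its \emph{spending rate} $\mathrm{sp}_t$ is its outlay minus its receipts, excluding block rewards. The total hashrate is $x_t=h_t+a_t$.
\end{definition}

Work done by bribed miners counts toward $a_t$. Conditions (M1) and (M2) say that a new entrant cannot profit by solo mining or by luring away a consumer.

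\begin{lemma}[Spending]\label{lem:spend}
In every round,
\[
\mathrm{sp}_t\ \ge\ C(x_t)+G(w_t)-w_th_t\ \ge\ 0 .
\]
Conversely, starting from a competitive equilibrium, the attacker can obtain any rate $a$ at spending rate $C(h_t+a)-C(h_t)$ without changing $h_t$ or $w_t$.
\end{lemma}

\begin{proof}
Leave block rewards aside. Relative to the benchmark, consumers gain at least $G(w_t)$ by (M2), honest miners gain at least $-w_th_t$ by (M3), and the attacker gains $-\mathrm{sp}_t$. The sum is at most $-C(x_t)$ by Lemma~\ref{lem:cost}. The second inequality is \eqref{eq:fenchel} together with $x_t\ge h_t$.

For the converse, if $\Delta\le0$ the attacker solo mines. Otherwise it first serves the customers of solo-inference providers by duplex work, at price $e$. It then serves consumers who are not buying, in decreasing order of value, and charges each her value. Once that value falls to $p_{\min}$, it solo mines. Its marginal cost at total hashrate $x$ is $c(x)$. Honest miners keep their customers and prices, and no consumer is worse off.
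\end{proof}

\section{The Lateness Protocol}

\subsection{Rules}

The parameters are a difficulty $S>0$, an accuracy $\delta$, an integer confirmation depth $k$, and a vesting delay $V$ divisible by $4$. We assume
\begin{equation}\label{eq:params}
\rho\le\delta\le\tfrac14,\qquad k\ge 8/\delta^2,\qquad V\ge4k,
\end{equation}
and we write $Z=\delta k$.

Work at rate $x$ for one round yields a Poisson number of blocks with mean $\rho x/S$, independently for honest miners and the attacker. The attacker may choose the contents of its blocks after seeing that round's honest blocks, and may chain them to each other. A block names an existing parent, carries a \emph{stamp}, and \emph{records} any number of \emph{items}. Items are transactions, nonces and headers of blocks, and a block also counts as recording its own header. Among conflicting payments, the first one recorded takes effect. Genesis has height $0$. Every honest node broadcasts a random nonce in every round.

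\begin{enumerate}
\item \textbf{Schedule.} A chain is \emph{valid in round $t$} if, for every $n\ge1$, its block of height $n$ has a stamp $s$ with $n/\rho\le s<t$.
\item \textbf{Admissibility.} A valid chain is \emph{admissible} for a node in round $t$ if, for every $n$ up to its length, its first $n$ blocks record all items that the node knew at the start of round $2n/\rho-t$. Nothing is known before round $1$.
\item \textbf{Chain selection.} At the start of each round, each honest node adopts a longest admissible chain that it knows, with ties broken by the attacker. A newcomer adopts a longest valid chain. A block is \emph{confirmed} once $k$ blocks follow it.
\item \textbf{Mining.} If its chain has length $n-1$ and $t\ge n/\rho$, an honest node offers the task of extending the chain by a block that is stamped $t$ and records all items the node knows.
\item \textbf{Reward.} A block of height $n$ with stamp $s$ earns
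\[
S\,g(\rho s-n),\qquad\text{where } g(z)=e\min\{2,\ \delta z_+\}.
\]
It is paid at height $n+V$, unless the first $n+V$ blocks record another block of height $n$.
\end{enumerate}

Let $\ell_t$ be the length of the shortest chain held by an honest node in round $t$, and let $z_t=\rho t-\ell_t$ be the \emph{lag}. By Rule 1, $z_t>0$. The highest reward per unit of work on offer is $r_t=g(z_t-1)$. Honest miners work only where this reward is offered, and $h_t=0$ if no task is offered. Without an attacker, a block is paid exactly when no other block is found in its round. Hence
\begin{equation}\label{eq:wage}
w_t=r_t\exp(-\mu_t),\qquad\text{where }\mu_t=\rho h_t/S .
\end{equation}
This expression is nonincreasing in $h_t$ and tends to $0$, so a competitive equilibrium exists in every round.

\begin{lemma}[Propagation]\label{lem:prop}
A chain held by an honest node in round $t$, and its extension by an honest block in that round, are admissible for every honest node in round $t+1$. So $\ell_t$ is nondecreasing, and an honest block of height $n$ mined in round $t$ satisfies $\ell_t<n\le\ell_{t+1}$.
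\end{lemma}

\begin{proof}
Let node $i$ hold the chain in round $t$. Whatever node $j$ knew at the start of round $2n/\rho-t-1$, node $i$ knew at the start of round $2n/\rho-t$. So the first $n$ blocks record it. For a new block of height $n$ we have $2n/\rho-t\le t$, and the block records everything that $i$ knew at the start of round $t$.
\end{proof}

\subsection{The Guarantees}

Let $\tau_n$ be the round with $\ell_{\tau_n}<n\le\ell_{\tau_n+1}$, and let $b_n=Sg(\rho\tau_n-n)$. An \emph{interval} $I=[u,u')$ of rounds has \emph{length} $m=\rho(u'-u)$ periods. Define
\begin{align*}
\Pay(I)&=\sum_{n:\ \tau_n\in I}b_n, &
\Credit(I)&=\sum_{\substack{n:\ \tau_n\in I,\ \text{no honest}\\ \text{block has height }n}}b_n,\\
\Spend(I)&=\rho\sum_{t\in I}\mathrm{sp}_t, &
\Loss(I)&=\Spend(I)-\Credit(I).
\end{align*}
Proposition~\ref{prop:vest} will show that $\Pay$ bounds the actual issuance and $\Credit$ bounds the attacker's actual rewards, unless there is a very deep fork.

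\begin{definition}[Violation]
A \emph{violation at depth $k$} occurs if a block $b$ is followed by $k$ blocks in the chain of an honest node in some round $t$, and for some $t'\ge t$ there is a chain that is mined before round $t'$, is valid in round $t'$, has length at least $\ell_{t'}$, and omits $b$.
\end{definition}

The second chain need not be admissible or even published. If there is no violation, every confirmed block stays in all honest chains and is confirmed by every later newcomer.

\begin{theorem}[Guarantees of the lateness protocol]\label{thm:main}
Assume \eqref{eq:params} and put $E=31\,\delta eS$. For every attacker and every $T$, the following hold for rounds $1,\dots,T$, except with probability $3T^2\exp(-\delta^2k)$.
\begin{enumerate}
\item \textbf{Liveness.} An item known to an honest node at the start of round $s$ is recorded in a confirmed block of every honest chain in every round $t\ge s+3k/\rho$.
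\item \textbf{Consistency.} If a violation at depth $k$ occurs, then some interval $I$ of length $m\ge k$ has
\[
\Loss(I)\ge m\,\bigl(K(S)-E\bigr).
\]
\item \textbf{Rewards.} For every interval $I$ of length $m\ge k$ and every $\eta\in(0,1]$,
\[
\Loss(I)\ge-Em,\qquad
\Pay(I)\le m\,S\,c\bigl((1+\eta)S\bigr)+\frac{Em+\Loss(I)}{\eta}.
\]
\item \textbf{Waste.} Without an attacker, every such interval has $\rho\sum_{t\in I}C(h_t)\le m\,(C(S)+E)$.
\end{enumerate}
\end{theorem}

Spending is nonnegative in every round, so part 2 implies that a violation requires total spending of at least $k(K(S)-E)$. Without an attacker $\Loss=0$, and part 3 bounds the reward per period by a quantity that tends to $Sc(S)$ as $\eta\to0$ and $\delta/\eta\to0$. With an attacker, part 3 says that no deviation nets more than $E$ per period, and that each dollar of extra issuance costs the attacker $\eta$ dollars.

\paragraph{Proof overview.}
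Free entry keeps the lag bounded. A bounded lag and the admissibility rule force chains to record recent items. This gives liveness, and it also stops the attacker from stockpiling cheap work. A violation then needs hashrate $2S$ over some interval. Finally, the reward depends only on the lag, so the protocol pays for $S$ units per period at the average price, however the attacker moves that price. Whatever it pays above the competitive price reaches consumers, whom the attacker must outbid. The two effects cancel by \eqref{eq:fenchel}, and the attacker is left with the whole social cost of the extra work.

\subsection{Typical Executions}

Let $A_t$ indicate that at least one honest block is mined in round $t$. Let $Y_t=Sr_t$ if exactly one is mined, and $Y_t=0$ otherwise. Let $N(I)$ be the number of blocks mined by anyone in $I$. Write $\E_t$ for expectation given everything up to the market outcome of round $t$. By \eqref{eq:wage},
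\begin{equation}\label{eq:means}
r_t\,\E_tA_t=r_t-w_t,\qquad \E_tY_t=Sr_t\mu_t\exp(-\mu_t)=\rho w_th_t .
\end{equation}

\begin{lemma}[Typical executions]\label{lem:typical}
Except with probability $3T^2\exp(-\delta^2k)$, the following hold for all $t\le T$ and all intervals $I=[u,u')$ with $u'\le T$.
\begin{enumerate}
\item[(a)] $z_t\le Z$.
\item[(b)] $\sum_I\E_t\xi_t\le(1+\delta)\bigl(\sum_I\xi_t+\delta k\bigr)$, both for $\xi_t=A_t$ and for $\xi_t=Y_t/(2eS)$.
\item[(c)] $\rho\sum_Ix_t/S\ge(1-\delta)N(I)-\delta k$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By Lemma~\ref{lem:prop}, $z_{t+1}\le z_t+\rho-A_t$. Suppose that $z_t\ge1+2/\delta$. Then $r_t=2e$, so (M1) and \eqref{eq:wage} give $\E_tA_t\ge1/2$. Hence
\[
\E_t\exp(z_{t+1})\le\exp(z_t)\,\exp(\tfrac14)\,\frac{1+\exp(-1)}2\le0.88\exp(z_t).
\]
Otherwise $z_{t+1}\le2/\delta+5/4$. Since $z_1=\rho$, induction gives
\[
\E\exp(z_t)\le\exp(2/\delta+5/4)/0.12\le\exp(2/\delta+4).
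\]
As $Z\ge8/\delta$, Markov's inequality yields $\Pr[z_t>Z]\le\exp(-Z/2)\le\exp(-\delta^2k)$.

(b) For $\xi_t\in[0,1]$, convexity gives $\E_t\exp(-\delta\xi_t)\le\exp(-(1-\exp(-\delta))\E_t\xi_t)$. So
\[
\exp\Bigl((1-\exp(-\delta))\sum_I\E_t\xi_t-\delta\sum_I\xi_t\Bigr)
\]
has mean at most $1$, and the exponent exceeds $\delta^2k$ with probability at most $\exp(-\delta^2k)$. Now use $\delta/(1-\exp(-\delta))\le1+\delta$.

(c) Argue in the same way with the exponent $\delta N(I)-(\exp(\delta)-1)\rho\sum_Ix_t/S$, and use $1-\delta\le\delta/(\exp(\delta)-1)\le1$.

A union bound over $T$ rounds and at most $T^2/2$ intervals completes the proof.
\end{proof}

For the rest of this section we fix an execution satisfying (a)--(c). From $z_{\tau_n}\le Z$ and $\ell_{\tau_n}\le n-1$ we get
\begin{equation}\label{eq:tau}
\rho\tau_n\le n+Z-1 .
\end{equation}

\begin{lemma}[Inclusion]\label{lem:live}
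Let $k'\ge k$. An item known to an honest node at the start of round $s$ is recorded in a block followed by at least $k'$ blocks, in every honest chain in every round $t\ge s+3k'/\rho$.
\end{lemma}

\begin{proof}
Let $n$ be the length of the chain minus $k'$. Then $n\ge\rho t-Z-k'\ge1$. Since $Z\le k'/4$,
\[
2n/\rho-t\ \ge\ t-2(Z+k')/\rho\ \ge\ s+1 .
\]
Every honest node knew the item at the start of round $s+1$, so by admissibility the first $n$ blocks record it.
\end{proof}

\subsection{A Violation Doubles the Work}

Call a block of height $n$ \emph{fresh} if it is mined in a round $s$ with $\rho s\ge n-Z$. Genesis counts as fresh.

\begin{lemma}[Freshness]\label{lem:fresh}
For every $1\le n\le\ell_T$, some fresh block of height $n$ is mined no later than round $\tau_n$.
\end{lemma}

\begin{proof}
Take the block of height $n$ in an honest chain in round $\tau_n+1$. It was mined by round $\tau_n$. Put $s=2n/\rho-\tau_n-2$. By \eqref{eq:tau}, $\rho s\ge n-Z+1-2\rho\ge n-Z$. If $s<1$, every block of height $n$ is fresh. Otherwise the nonces of round $s$ were known to all honest nodes at the start of round $s+1=2n/\rho-(\tau_n+1)$. By admissibility, the block or one of its ancestors records them. So the block was mined no earlier than round $s$.
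\end{proof}

\begin{lemma}[Work]\label{lem:work}
For $j=1$, every interval $I$ of length $m\ge k$ satisfies
\begin{equation}\label{eq:work}
\rho\sum_{t\in I}C(x_t)\ \ge\ m\bigl(C(jS)-9\delta eS\bigr).
\end{equation}
If a violation at depth $k$ occurs, some interval of length $m\ge k$ satisfies \eqref{eq:work} with $j=2$.
\end{lemma}

\begin{proof}
It suffices to show that $N(I)\ge j(m-2Z-1)$. Indeed, this is at least $j(1-3\delta)m$. By Lemma~\ref{lem:typical}(c), the average of $x_t$ over $I$ is then at least $(j-9\delta)S$. Now \eqref{eq:work} follows because $C$ is convex, nondecreasing and $e$-Lipschitz.

\emph{Case $j=1$.} Let $I=[u,u')$. Each integer $n$ with $\rho u+Z\le n\le\rho u'-Z$ is at most $\ell_{u'}$, so the block given by Lemma~\ref{lem:fresh} is mined in $I$. There are at least $m-2Z-1$ such integers.

\emph{Case $j=2$.} Take $b$ and $t$ from the violation, and take the least $t'$ for them. Let $\mathcal C'$ be the chain that omits $b$. If $t'=t$, let $\mathcal C$ be the honest chain that confirms $b$. Otherwise let $\mathcal C$ be any honest chain in round $t'-1$, which contains $b$ because $t'$ is least. Both chains are mined before round $t'$, and both have length at least $\ell_{t'-1}\ge\rho t'-Z-1$.

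Let $n_0$ be the greatest height at which the two chains share a fresh block. It is below the height of $b$, so Rule 1 gives $n_0+k+1\le\rho t'$. Let $u\ge1$ be the first round with $\rho u\ge n_0-Z$, and let $I=[u,t')$. Then $\rho u\le n_0+1$, and so
\[
k\le m\le\rho t'-n_0+Z .
\]
Consider a height $n$ with $n_0<n\le\ell_{t'-1}$. The blocks of $\mathcal C$ and $\mathcal C'$ at this height descend from the shared block of height $n_0$, so they are mined in $I$. If they differ, they are two blocks. If they coincide, that block is not fresh, by the choice of $n_0$. Lemma~\ref{lem:fresh} then gives a second block of height $n$, which is also mined in $I$. Hence
\[
N(I)\ge2(\rho t'-Z-1-n_0)\ge2(m-2Z-1).\qedhere
\]
\end{proof}

\subsection{The Attacker Pays for the Extra Work}

\begin{lemma}[Accounting]\label{lem:account}
For every interval $I$ of length $m\ge k$ and every $y\in[S,2S]$,
\[
\Loss(I)\ \ge\ \rho\sum_{t\in I}C(x_t)-mC(y)+\Bigl(\frac yS-1\Bigr)\Pay(I)-22\,\delta eSm .
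\]
\end{lemma}

\begin{proof}
Let $I=[u,u')$. By Lemma~\ref{lem:prop},
\begin{equation}\label{eq:count}
\sum_IA_t\le\ell_{u'}-\ell_u\le m+Z\le(1+\delta)m .
\end{equation}

\medskip\noindent\textbf{Step 1: The protocol pays the average price for $S$ units.}
Let $\Phi(z)=\int_0^zg$. If $\ell$ increases by $j$ in round $t$, then $z_t-j=z_{t+1}-\rho$. The function $g$ is nondecreasing and $\delta e$-Lipschitz, and $z_{t+1}\le z_t+\rho$. So
\begin{align*}
\frac1S\sum_{n:\ \tau_n=t}b_n=\sum_{i=1}^jg(z_t-i)
&\le\Phi(z_t)-\Phi(z_{t+1}-\rho)\\
&\le\Phi(z_t)-\Phi(z_{t+1})+\rho\,(r_t+2\delta e).
\end{align*}
Sum over $I$, using $\Phi\ge0$ and $\Phi(z_u)\le2eZ\le2\delta em$. This gives
\[
\Pay(I)\le S\rho\sum_Ir_t+4\delta eSm .
\]
By \eqref{eq:means}, Lemma~\ref{lem:typical}(b) and \eqref{eq:count},
\[
\sum_I(r_t-w_t)\le2e\sum_I\E_tA_t\le2e(1+\delta)(1+2\delta)m\le4em .
\]
Since $\rho\le\delta$, we conclude that
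\begin{equation}\label{eq:step1}
\Pay(I)\le S\rho\sum_Iw_t+8\delta eSm .
\end{equation}

\medskip\noindent\textbf{Step 2: Each height is paid for once.}
An honest block of height $n$ mined in round $t$ has $\tau_n=t$, by Lemma~\ref{lem:prop}. It is mined at the highest offer, so $b_n=Sr_t$. Distinct rounds thus give distinct heights, none of which counts toward $\Credit$. Therefore $\sum_IY_t+\Credit(I)\le\Pay(I)$.

Apply Lemma~\ref{lem:typical}(b) to $\xi_t=Y_t/(2eS)\le A_t$. With \eqref{eq:count} it gives $\sum_I\E_t\xi_t\le\sum_I\xi_t+3\delta m$. By \eqref{eq:means},
\begin{equation}\label{eq:step2}
\rho\sum_Iw_th_t+\Credit(I)\le\Pay(I)+6\delta eSm .
\end{equation}

\medskip\noindent\textbf{Step 3: The attacker must outbid the protocol.}
By \eqref{eq:fenchel}, $G(w_t)\ge yw_t-C(y)$. So Lemma~\ref{lem:spend} gives
\[
\Loss(I)\ge\rho\sum_IC(x_t)-mC(y)+y\rho\sum_Iw_t-\rho\sum_Iw_th_t-\Credit(I).
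\]
By \eqref{eq:step1} and $y\le2S$, the third term is at least $(y/S)\Pay(I)-16\delta eSm$. Bound the last two terms by \eqref{eq:step2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on the event of Lemma~\ref{lem:typical}. Part 1 is Lemma~\ref{lem:live}. Whenever \eqref{eq:work} holds, Lemma~\ref{lem:account} gives
\[
\Loss(I)\ge m\bigl(C(jS)-C(y)-E\bigr)+\Bigl(\frac yS-1\Bigr)\Pay(I).
\]
Part 2 is the case $j=2$, $y=S$. The first bound in part 3 is the case $j=1$, $y=S$. The second is the case $j=1$, $y=(1+\eta)S$, since $C(y)-C(S)\le\eta Sc(y)$. Part 4 is Lemma~\ref{lem:account} with $y=S$, $x_t=h_t$ and $\Loss(I)=0$.
\end{proof}

It remains to relate $\Pay$ and $\Credit$ to the rewards actually paid.

\begin{proposition}[Vesting]\label{prop:vest}
On the event of Lemma~\ref{lem:typical}, suppose that no violation at depth $V/4$ occurs. Then an honest chain pays at most $b_n$ for height $n$, and pays the attacker for it only if no honest block has height $n$.
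\end{proposition}

\begin{proof}
Put $k'=V/4$ and $t^*=\tau_n+1+3k'/\rho$. By Rule 1 and \eqref{eq:tau}, a chain of length at least $n+V$ is not valid before round $t^*$, and the honest chains in round $t^*$ have length at most $n+V$. By Lemma~\ref{lem:live}, they record at depth $k'$ every header known to an honest node at the start of round $\tau_n+1$. All later honest chains keep these records.

So a block that is paid for height $n$ is the only block of that height known to honest nodes at the start of round $\tau_n+1$. It lies in their chains in that round. Its stamp is therefore at most $\tau_n$, and its reward is at most $b_n$. Any honest block of height $n$ is known by then as well, which gives the last claim.
\end{proof}

\section{The Optimal Ratio of Attack Cost to Reward}

\subsection{An Attack on Every Protocol}

Consider any permissionless protocol, and submit in round $1$ a payment of a given coin to a random address. We say that the protocol has \emph{profile} $(T,B,\beta)$ if two conditions hold without an attacker. First, honest nodes confirm the payment by round $T$ with probability at least $1-\beta$. Second, the expected reward $\E\,\rho\sum_{t\le T}w_th_t$ is at most $B$.

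An attacker who owns the coin \emph{succeeds} if honest nodes confirm its payment by round $T$ but a newcomer arriving in round $T+1$ does not. A newcomer never confirms two conflicting payments.

\begin{theorem}[Upper bound]\label{thm:converse}
Let $\alpha>1$, $B>0$ and $\eta\in(0,1]$. Against every permissionless protocol with profile $(T,B,\eta/4)$, some attacker spends at most $(1+2\eta)\Lambda B$ and succeeds with probability at least $\eta^3/96$.
\end{theorem}

\begin{proof}
The attacker submits its payment and leaves the public execution alone. In private it generates an independent copy of the execution, in which the coin goes to another random address. Let $h'_t$ be the hashrate that the copy calls for. By Lemma~\ref{lem:spend}, the attacker gets it at spending rate $C(h_t+h'_t)-C(h_t)$ without affecting the public execution. The two executions are then independent and identically distributed. After round $T$ the attacker publishes the copy.

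For the public execution define
\[
U=\rho\sum_{t\le T}K(h_t),\qquad W=\rho\sum_{t\le T}C(h_t),
\]
and define $U',W'$ likewise for the copy. Convexity and $C(0)=0$ give $0\le W\le U$. When $h_t>0$ we have $K(h_t)\le\Lambda h_tc(h_t)=\Lambda w_th_t$. Hence $\E U\le\Lambda B$.

Call an execution \emph{good} if it confirms its payment and has $U\le(1+\eta)\Lambda B$. By Markov's inequality this has probability at least $\eta/(1+\eta)-\eta/4\ge\eta/4$. Split $[0,2\Lambda B]$ into at most $3/\eta$ cells of width at most $\eta\Lambda B$. Let $\mathcal E$ be the event that both executions are good and that $W,W'$ lie in the same cell. By Cauchy--Schwarz,
\[
\Pr[\mathcal E]\ge(\eta/4)^2\cdot\eta/3=\eta^3/48 .
\]
Since $C(h+h')\le\frac12(C(2h)+C(2h'))$, on $\mathcal E$ the total spending is at most
\[
\tfrac12(U+W+U'+W')-W=\tfrac12(U+U')+\tfrac12(W'-W)\le(1+2\eta)\Lambda B .
\]
The attacker gives up if it would exceed this budget, which does not happen on $\mathcal E$.

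Exchanging the two executions preserves both $\mathcal E$ and the newcomer's input. The newcomer confirms at most one of the two payments. So given $\mathcal E$, it confirms the public one with probability at most $1/2$.
\end{proof}

\subsection{The Exact Ratio}

Call $\lambda$ \emph{achievable} if there is a sequence of permissionless protocols, with profiles $(T_i,B_i,\beta_i)$ where $B_i>0$ and $\beta_i\to0$, against which the best success probability with budget $\lambda B_i$ tends to $0$. The protocols may choose their blocktime. Rescaling the period does not change $\Lambda$.

\begin{corollary}[Optimal ratio]\label{cor:ratio}
If $\alpha>1$, the supremum of the achievable ratios is $\Lambda$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:converse}, with a small fixed $\eta$, rules out every $\lambda>\Lambda$.

For the other direction fix $S,\eta,\delta$ and $\rho\le\delta$, and let $k\to\infty$ in the lateness protocol. Take $T=\lceil(k+1+Z)/\rho\rceil$, so that $\rho T\le(1+2\delta)k$, and apply Theorem~\ref{thm:main} to $T+1$ rounds. Its error probability tends to $0$.

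Without an attacker, the first block records the payment, and by Lemma~\ref{lem:typical}(a) it is confirmed by round $T$. The expected reward is $\E\sum_{t\le T}Y_t\le\E\,\Pay([1,T+1))$, and $\Pay([1,T+1))\le2eS\rho T$ always. By part 3 we may therefore take
\[
B=(1+2\delta)\,k\,\bigl(Sc((1+\eta)S)+E/\eta+o(1)\bigr).
\]
A successful attack is a violation, so by part 2 it needs spending of at least $k(K(S)-E)$. Letting $\delta\to0$ and then $\eta\to0$ shows that every ratio below $K(S)/(Sc(S))$ is achievable.
\end{proof}

\subsection{The Size of the Ratio}

For $\Delta>0$, define the deadweight loss from doubling the market by
\[
H=\int_{Q_0}^{2Q_0}\bigl(e-\max\{v(q),p_{\min}\}\bigr)\,dq>0 .
\]
For fixed $\gamma$ and $\Dem$, it tends to a positive limit as $\alpha\to1$.

\begin{proposition}[Size of $\Lambda$]\label{prop:size}
If $\Delta\le0$, then $\Lambda=1$. If $\Delta>0$, then
\[
X_0c(X_0)=C(X_0)=(\alpha-1)eQ_0,\qquad K(X_0)=(\alpha-1)eQ_0+H .
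\]
If in addition $\alpha>1$, then
\[
1+\frac{H}{(\alpha-1)eQ_0}\ \le\ \Lambda\ \le\ \frac{\alpha}{\gamma(\alpha-1)},
\]
and the lower bound is an equality for isoelastic demand.
\end{proposition}

\begin{proof}
If $\Delta\le0$ then $C$ is linear. Let $\Delta>0$. The first identities follow from $c=c_0$ on $[0,X_0]$. For $x\ge X_0$, substituting $x=\alpha q/\gamma$ gives $c(x)\,dx=(\alpha e-\max\{v(q),p_{\min}\})\,dq$, which yields $K(X_0)$. The lower bound on $\Lambda$ is the choice $S=X_0$, and the upper bound follows from $c_0\le c\le e$.

Finally,
\[
\frac{K(S)}{Sc(S)}=\int_1^2\frac{c(\zeta S)}{c(S)}\,d\zeta ,
\]
which is nondecreasing for $S\le X_0$. With constant elasticity $\varepsilon$ and $x\ge X_0$ we have $c(x)=\min\{e,(\gamma e/\alpha)(\alpha-(x/X_0)^{-1/\varepsilon})\}$. Its logarithm is concave in $\log x$, so the integrand is nonincreasing for $S\ge X_0$.
\end{proof}

For $\varepsilon=2$ and $p_{\min}\le e/\sqrt2$ we get $H=(3-2\sqrt2)eQ_0$, which gives Table~\ref{tab:numbers}. The case without overhead follows directly from Theorem~\ref{thm:main} with $S=X_0$, since then $c(X_0)=C(X_0)=0$.

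\begin{corollary}[Security without rewards]
Let $\alpha=1$ and $\kappa>0$. For $S=X_0$, sufficiently small $\rho\le\delta$, and $k\ge8/\delta^2$, the following hold except with the probability in Theorem~\ref{thm:main}. Without an attacker, rewards and waste average at most $\kappa$ per period over every interval of length at least $k$. With an attacker, a violation requires spending of at least $k(H-\kappa)$.
\end{corollary}

\section{Uncertain and Captive Demand}

So far demand was fixed and every consumer was free to walk away. Now let $\sigma\ge1$, and let the attacker choose the demand curve $\Dem_t\le\sigma\Dem$ in each round, subject to our standing assumptions. Some consumers may be \emph{captive}. Condition (M2) does not apply to them, and their gain over buying at price $e$ is deducted from the attacker's spending. We require only that the demand of the remaining consumers is at least $\Dem$. The quantities $C$, $G$ and $X_0$ still refer to $\Dem$.

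\begin{theorem}[Uncertainty below a factor of two]\label{thm:uncertain}
Let $\Delta>0$ and $S\le X_0$. In this setting, parts 1--3 of Theorem~\ref{thm:main} hold with $K(S)$ replaced by
\[
K_\sigma(S)=\sigma\,C(2S/\sigma)-C(S).
\]
\end{theorem}

\begin{proof}
Since $\Dem_t\le\sigma\Dem$, the marginal cost of security in round $t$ is at least $c(x/\sigma)$. So its cost is at least $C_\sigma(x)=\sigma C(x/\sigma)$. The free consumers gain at least $G(w_t)$. The proof of Lemma~\ref{lem:spend} now gives
\[
\mathrm{sp}_t\ge C_\sigma(x_t)+G(w_t)-w_th_t .
\]
Lemmas~\ref{lem:typical}--\ref{lem:fresh} do not involve demand. The function $C_\sigma$ is convex, nondecreasing and $e$-Lipschitz, so Lemma~\ref{lem:work} holds for it. Lemma~\ref{lem:account} holds with $C_\sigma(x_t)$ in place of $C(x_t)$ and with $C(y)$ unchanged. Finally $C_\sigma(S)=c_0S=C(S)$, so the proof of Theorem~\ref{thm:main} goes through.
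\end{proof}

If $\sigma<2$, choose $\eta\in(0,1)$ with $\sigma(1+\eta)<2$ and put $S=X_0/(1+\eta)$. Without an attacker, the reward per period is at most $c_0S+E/\eta$, which vanishes as $\alpha\to1$ and $\delta\to0$. Meanwhile $2S/\sigma$ exceeds $X_0$ by a fixed factor, so $K_\sigma(S)$ tends to a positive limit. At $\sigma=2$ no protocol can do this.

\begin{theorem}[The factor two is sharp]\label{thm:two}
Suppose that a permissionless protocol has profile $(T,B,\beta)$ under demand $\Dem$. Under demand $2\Dem$, even with no captive consumers, some attacker spends at most $4B$ and succeeds with probability at least $1/4-\beta$.
\end{theorem}

\begin{proof}
Split the consumers into two copies of $\Dem$. The attacker leaves one copy to the honest miners, so the public execution is distributed as an attack-free execution under $\Dem$. With the other copy it generates an independent execution, as in Theorem~\ref{thm:converse}, using the allocation of Lemma~\ref{lem:cost} for hashrate $h'_t$. It sets its payments so that each consumer $q$ in this copy, served or not, gets surplus exactly $(v(q)-p(w_t))_+$. Conditions (M1)--(M3) hold, and
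\[
\mathrm{sp}_t=C(h'_t)+G(w_t).
\]
The two executions have the same distribution. By \eqref{eq:eq}, the expected total spending is therefore $\E\,\rho\sum_{t\le T}w_th_t\le B$, and it exceeds $4B$ with probability at most $1/4$.

By symmetry, a newcomer who is handed both executions confirms the public payment with probability at most $1/2$. Honest nodes fail to confirm it with probability at most $\beta$. An attacker who gives up at budget $4B$ thus succeeds with probability at least $1/2-\beta-1/4$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AD} M.~Andrychowicz and S.~Dziembowski. PoW-based distributed cryptography with no trusted setup. In \emph{CRYPTO}, 2015.
\bibitem{Aronoff} D.~Aronoff. Targeted Nakamoto: A Bitcoin protocol to balance network security and energy consumption. arXiv:2405.15089, 2024.
\bibitem{Bahack} L.~Bahack. Theoretical Bitcoin attacks with less than half of the computational power. arXiv:1312.7013, 2013.
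\bibitem{Radium} G.~Bissias. Radium: Improving dynamic PoW targeting. arXiv:2007.05991, 2020.
\bibitem{Merged} C.~Blake, C.~Feng, X.~Wang, and Q.~Yu. Merged Bitcoin: Proof of work blockchains with multiple hash types. arXiv:2601.09090, 2026.
\bibitem{Budish} E.~Budish. Trust at scale: The economic limits of cryptocurrencies and blockchains. \emph{Quarterly Journal of Economics}, 140(1), 2025.
\bibitem{BLR} E.~Budish, A.~Lewis-Pye, and T.~Roughgarden. The economic limits of permissionless consensus. In \emph{EC}, 2024. arXiv:2405.09173.
\bibitem{Buterin} V.~Buterin. Censorship rejection through ``suspicion scores''. Ethereum Research forum, 2017.
\bibitem{DS} D.~Dolev and H.~R. Strong. Authenticated algorithms for Byzantine agreement. \emph{SIAM Journal on Computing}, 12(4), 1983.
\bibitem{GH} J.~S. Gans and H.~Halaburda. ``Zero cost'' majority attacks on permissionless proof of work blockchains. \emph{Management Science}, 70:4155--4165, 2024.
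\bibitem{GKL} J.~Garay, A.~Kiayias, and N.~Leonardos. The Bitcoin backbone protocol: Analysis and applications. In \emph{EUROCRYPT}, 2015.
\bibitem{Hanson} R.~Hanson. Combinatorial information market design. \emph{Information Systems Frontiers}, 5(1), 2003.
\bibitem{HS} I.~Hull and O.~Sattath. Useful work can increase energy use: Demand elasticity and proof of useful work. arXiv:2611.13131, 2026.
\bibitem{KR} L.~Kiffer and R.~Rajaraman. HaPPY-Mine: Designing a mining reward function. In \emph{Financial Cryptography}, 2021. arXiv:2103.12229.
\bibitem{KW} I.~Komargodski and O.~Weinstein. Proofs of useful work from arbitrary matrix multiplication. In \emph{ESA}, 2026.
\bibitem{LPS} J.~D. Leshno, R.~Pass, and E.~Shi. On the viability of open-source financial rails: Economic security of permissionless consensus. Earlier version: Cryptology ePrint Archive 2023/1516.
\bibitem{BDoS} M.~Mirkin, Y.~Ji, J.~Pang, A.~Klages-Mundt, I.~Eyal, and A.~Juels. BDoS: Blockchain denial-of-service. In \emph{CCS}, 2020.
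\bibitem{Nakamoto} S.~Nakamoto. Bitcoin: A peer-to-peer electronic cash system. 2008.
\bibitem{Pass} R.~Pass. The economics of proof-of-useful-work. arXiv:2606.06700, 2026.
\bibitem{PSS} R.~Pass, L.~Seeman, and a.~shelat. Analysis of the blockchain protocol in asynchronous networks. In \emph{EUROCRYPT}, 2017.
\bibitem{VRGDA} transmissions11, Frankie, and D.~White. Variable rate GDAs. Paradigm research note, 2022.
\end{thebibliography}

\end{document}
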